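# How large can the smallest region be? Extreme quantile regions with given marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complement of an extreme quantile region has the smallest volume among all sets of probability $1-p$. We ask how large this volume can be when only the marginals of $d\ge2$ positive risks are given. The marginals have positive extreme-value indices $\gamma_1,\dots,\gamma_d$, and we express the volume as a fraction of that of the Bonferroni box. For every joint distribution, the lower limit of this fraction as $p\downarrow0$ is at most $B=\prod_j\Gamma(1+\gamma_j)/\Gamma(1+\sum_j\gamma_j)$. In a max-domain of attraction the same holds for the upper limit. The bound is rigid: if the lower limit equals $B$, then the distribution must be in the max-domain of attraction of one particular Dirichlet model, with convergence in total variation. For decreasing marginal densities we also determine the asymptotic volume of the smallest region that has probability at least $1-p$ under every coordinatewise decreasing joint density. The Bonferroni box is asymptotically such a smallest region if and only if $\sum_j\gamma_j/(1+2\gamma_j)\le1$.

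**Running title.** Size of extreme quantile regions.

**AMS subject classifications.** Primary 62G32, 60G70; secondary 60E15, 62H05.

**Key words and phrases.** Bonferroni inequality, decreasing density, Dirichlet model, extreme value, given marginals, minimum volume set, Tauberian theorem.

## 1 Introduction

A multivariate quantile can be defined by asking for the smallest set that carries a prescribed probability (Einmahl and Mason, 1992). Einmahl and de Haan (2009) study such sets in the far tail, for two positive, heavy-tailed risks whose joint density $f$ is decreasing in each coordinate outside a square. Their extreme quantile region $Q=\{f\le\beta\}$ has a very small probability $p$, and $Q^c$ has minimal area. The estimation of $Q$ was developed further by Cai, Einmahl and de Haan (2011), Einmahl, de Haan and Krajina (2013), and Beranger, Padoan and Sisson (2021). All of this work assumes a joint extreme value condition and estimates the tail dependence.

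Here we look at the quantity that is being minimized. Suppose that the marginals of $d$ risks are known and that their dependence is not. How large can the volume of $Q^c$ be, and which dependence makes it largest? We have not found this question in the literature. There is an obvious benchmark: divide $p$ among the coordinates and take the box bounded by the corresponding marginal quantiles. This Bonferroni box is valid under any dependence, so the question is how much of it can be saved in the worst case.

Under the joint extreme value condition, the worst case is an explicit fraction $B<1$ of the box. For two risks with Cauchy tails, $B=1/2$. Our first theorem shows that $B$ also matters without that condition. For any joint distribution with regularly varying marginal tails, the fraction has lower limit at most $B$. If the lower limit equals $B$, then the joint extreme value condition holds automatically, and the limit is a specific Dirichlet model. In this extremal case, the growth rate of a single real function of $p$ thus determines the whole joint tail.

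Our second theorem assumes only that the joint density is decreasing, with regularly varying marginal tails. The worst case is then larger, and a single region handles all dependence structures at that cost. For two risks, nothing of the Bonferroni box can be saved asymptotically. In general, a saving is possible exactly when $\sum_j\gamma_j/(1+2\gamma_j)>1$, and it can be obtained by cutting notches along the edges of the box and enlarging the result.

Section 2 states the results and relates them to earlier work. Section 3 evaluates the constants in examples, and Section 4 contains the proofs.

## 2 Main Results

Let $d\ge2$ and let $F_1,\dots,F_d$ be distribution functions on $(0,\infty)$. We assume throughout that

$$1-F_j\ \text{ is regularly varying with index }-1/\gamma_j,\quad \gamma_j>0,\qquad j=1,\dots,d. \tag{1}$$

For some results we also assume that

$$F_j\ \text{ has a decreasing density }f_j\text{ on }(0,\infty),\qquad j=1,\dots,d. \tag{2}$$

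"Decreasing" means non-increasing in each coordinate. Let $\mathcal F$ be the class of all distributions with these marginals, and let $\mathcal D$ be the subclass of those with a decreasing density on $(0,\infty)^d$. The probability measure corresponding to $F$ is denoted by $P$, and Lebesgue measure by $|\cdot|$. All sets are Borel sets, and products of vectors are taken coordinatewise. Write

$$\sigma=\gamma_1+\dots+\gamma_d,\qquad \alpha_j=1+1/\gamma_j .$$

The object of study is

$$v_F(p)=\inf\{|D|: PD\ge1-p\}.$$

If $Q=\{f\le\beta\}$ has probability $p$, then $v_F(p)=|Q^c|$.

Among the ways of dividing $p$ over the coordinates, the shares $\gamma_jp/\sigma$ give the asymptotically smallest box. We therefore set

$$u_j(p)=F_j^{-1}(1-\gamma_jp/\sigma),\qquad b(p)=\prod_{j}u_j(p),\qquad r_F(p)=\frac{v_F(p)}{b(p)} .$$

The *Bonferroni box* is $\prod_j(0,u_j(p)]$. It has volume $b(p)$ and probability at least $1-p$, so $r_F(p)\le1$.

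On $\mathbb E=[0,\infty)^d\setminus\{0\}$ define the rescaled measures

$$\mu_p(A)=\frac{\sigma}{p}\,P(u(p)A).$$

Then

$$r_F(p)=\inf\{|D|:\mu_p(D^c)\le\sigma\},$$

and by (1), as $p\downarrow0$,

$$\mu_p\{x_j>z\}\to\gamma_jz^{-1/\gamma_j},\qquad \frac{b(p/s)}{b(p)}\to s^\sigma,\qquad z,s>0. \tag{3}$$

Convergence of measures on $\mathbb E$ means convergence of the integrals of all bounded continuous functions that vanish near the origin. The distribution $F$ is in a *max-domain of attraction* if $\mu_p$ converges as $p\downarrow0$. Up to a change of coordinates this is the usual condition, and asymptotic independence is allowed.

Put

$$\rho(x)=\sum_jx_j^{1/\gamma_j},\qquad \Delta_s=\{\rho\le s\},\qquad B=\frac{\prod_j\Gamma(1+\gamma_j)}{\Gamma(1+\sigma)} .$$

By Dirichlet's integral, $|\Delta_s|=Bs^\sigma$. Let $\nu_0$ be the measure with density

$$q_0=\rho^{-1-\sigma}/B ,$$

so that $\nu_0\{\rho>s\}=\sigma/s$. After standardization of the marginals, $\nu_0$ is the exponent measure of the Dirichlet model of Coles and Tawn (1991), with the extreme-value indices as its parameters.

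**Theorem 1** *Assume (1) and let $F\in\mathcal F$.*

*(i) We have $\liminf_{p\downarrow0}r_F(p)\le B$. If $F$ is in a max-domain of attraction, then $\limsup_{p\downarrow0}r_F(p)\le B$.*

*(ii) The following statements, for $p\downarrow0$, are equivalent:*

- *(a) $\liminf r_F(p)=B$;*
- *(b) $r_F(p)\to B$;*
- *(c) $\sup_{A\subset\{\rho>s\}}|\mu_p(A)-\nu_0(A)|\to0$ for every $s>0$.*

*They imply*

- *(d) $\mu_p\to\nu_0$,*

*and they are equivalent to (d) if $F$ has a density that is decreasing outside some cube $(0,L]^d$.*

*(iii) If also (2) holds, then some distribution in $\mathcal D$ satisfies (a)–(d).*

The bound $B$ can be achieved from data without estimating the dependence.

**Corollary** *Assume (1), let $F\in\mathcal F$ be in a max-domain of attraction, and let $p=p_n\to0$. Suppose that $\widehat\gamma_j\to\gamma_j$ and $\widehat u_j/u_j(p)\to1$ in probability for each $j$. Define*

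$$\widehat Q_n=\Big\{x:\sum_j(x_j/\widehat u_j)^{1/\widehat\gamma_j}>1\Big\}.$$

*Then $P\widehat Q_n/p\to1$ and $|\widehat Q_n^c|/b(p)\to B$ in probability. If $F$ satisfies (a), then all regions $Q_n$ with $PQ_n/p\to1$ have $\liminf|Q_n^c|/b(p)\ge B$.*

We now drop the joint extreme value condition. Let

$$V(p)=\inf\{|D|: PD\ge1-p\ \text{ for all }F\in\mathcal D\}$$

be the volume of the smallest region that is valid for all decreasing densities at once. Writing $g_j$ for the integral of a function $g$ on $(0,\infty)^d$ over all coordinates except the $j$-th, define

$$M=\sup\Big\{\int g:\ 0\le g\le1,\ \ g_j(z)\le z^{-\alpha_j}\ \text{a.e., for all } j\Big\},\qquad R=\Big(\frac{M}{1+\sigma}\Big)^{1+\sigma}.$$

These constants depend only on $\gamma_1,\dots,\gamma_d$.

**Theorem 2** *Assume (1) and (2).*

*(i) For every $p\in(0,1)$, the infimum defining $V(p)$ is attained and*

$$V(p)=\sup_{F\in\mathcal D}v_F(p)=\sup_{F\in\mathcal F}v_F(p).$$

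*(ii) We have $V(p)/b(p)\to R$ as $p\downarrow0$, and $B<R\le1$. There is an $F\in\mathcal D$ with $\limsup_{p\downarrow0}r_F(p)=R$.*

*(iii) We have $R=1$ if and only if*

$$W:=\sum_{j=1}^d\frac{\gamma_j}{1+2\gamma_j}\le1 .$$

**Remark 1** Each term of $W$ is less than $1/2$, so $R=1$ whenever $d=2$. In the bivariate case, the joint extreme value condition therefore reduces the worst-case area by exactly the factor $\Gamma(1+\gamma_1)\Gamma(1+\gamma_2)/\Gamma(1+\gamma_1+\gamma_2)$. If all indices equal $\gamma$, then $W\le1$ reads $\gamma(d-2)\le1$. When $W>1$ we do not have a closed form for $R$. In that case we also do not determine the smallest single region that is valid for all of $\mathcal F$.

**Remark 2** By Theorem 1, $\limsup r_F(p)>B$ forces $\liminf r_F(p)<B$. So the distribution in Theorem 2(ii) is in no max-domain of attraction, and its volume fraction oscillates around $B$.

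**Remark 3** The assumptions of the Corollary hold for the usual extreme quantile estimators under the marginal conditions of Einmahl and de Haan (2009). No joint density and no bandwidth are needed. The region $\widehat Q_n$ has the right probability and the smallest volume that can be guaranteed, but in general it is not a consistent estimator of $Q$.

**Remark 4** The identity $\mu\{\rho>s\}=\sigma/s$, for every limit measure $\mu$ of a distribution in a max-domain of attraction, is known. It is the additivity of tails of index one (Barbe, Fougères and Genest, 2006), and Chakraborty, Guo, Shedden and Stoev (2025) show that this universal calibration characterizes linear combination tests among homogeneous ones. The second assertion of Theorem 1(i) and the calibration in the Corollary follow quickly from it. The volume bound so obtained resembles the moment-entropy inequalities of Lutwak, Yang and Zhang (2004). The main content of Theorem 1 is what it says when no joint regular variation is assumed.

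**Remark 5** The constant $M$ concerns bounded functions with constrained marginals. In the plane, such problems are governed by the criterion of Lorentz (1949) and Kellerer (1961), which involves only product sets and lies behind $R=1$ for $d=2$. Theorem 2(iii) says exactly when, for power-law marginals, a box still gives the answer in higher dimensions. The averaging idea in Lemma 1 below is due to Gutmann, Kemperman, Reeds and Shepp (1991) and Gershkov, Goeree, Kushnir, Moldovanu and Shi (2013). For worst-case probabilities of given regions under decreasing densities, see Lam, Liu and Zhang (2021).

## 3 Illustration

We first evaluate the two examples of Einmahl and de Haan (2009). The bivariate Cauchy density on $(0,\infty)^2$ is $2\pi^{-1}(1+x^2+y^2)^{-3/2}$, with $\gamma_1=\gamma_2=1$. The set $Q^c$ is a quarter disc with radius asymptotic to $1/p$, and $u_j(p)\sim4/(\pi p)$. Hence

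$$r_F(p)\to\pi^3/64\approx0.484,\qquad\text{whereas }B=1/2 .$$

The second density is $c/(x^3+y^4+1)$, with $\gamma_1=4/5$ and $\gamma_2=3/5$. The set $\{x^3+y^4\le z\}$ has area $Az^{7/12}$, where $A=\Gamma(4/3)\Gamma(5/4)/\Gamma(19/12)$. Its complement has probability asymptotic to $\sigma cAz^{-5/12}$. The marginal densities are asymptotic to $ca_1x^{-9/4}$ and $ca_2y^{-8/3}$, with $a_1=\pi/(2\sqrt2)$ and $a_2=2\pi/(3\sqrt3)$. This gives

$$r_F(p)\to A^{12/5}a_1^{-4/5}a_2^{-3/5}\approx0.650,\qquad\text{whereas }B\approx0.670 .$$

Both examples are close to the worst case. In each, the set $\widehat Q_n^c$ of the Corollary is asymptotically only about 3% larger than the optimal set, although it uses the marginals alone.

Next take $d$ risks with all $\gamma_j=1$, so that $B=1/d!$ and $W=d/3$. For $d>3$, the notched box of Proposition 4, with all $\delta_j=(d-3)/(d-1)$, yields

$$R\le\frac{(d-1)(d-2)}2\Big(\frac{d-1}{2(d-2)}\Big)^d .$$

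| $d$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $B$ | $1/2$ | $1/6$ | $1/24$ | $1/120$ | $1/10!$ |
| $R$ | $1$ | $1$ | $\le0.950$ | $\le0.791$ | $\le0.115$ |

## 4 Proofs

We use the Neyman–Pearson lemma in the following form. If $h\ge0$ is integrable on $(0,\infty)^d$ and $a>0$, there are a set $D$ with $|D|=a$ and a number $c\ge0$ such that $h\ge c$ on $D$ and $h\le c$ off $D$. Moreover,

$$\int_Dh=\max_{|D'|\le a}\int_{D'}h=\min_{c'\ge0}\Big(c'a+\int(h-c')_+\Big). \tag{4}$$

In particular, the infimum defining $v_F(p)$ is attained when $F$ has a density.

Under (2), the $j$-th marginal density of $\mu_p$ satisfies

$$m_{j,p}(z):=\frac\sigma p\,u_j(p)f_j(u_j(p)z)\to z^{-\alpha_j}\quad\text{locally uniformly on }(0,\infty). \tag{5}$$

This is the monotone density theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.7.2). Finally, a beta integral shows that for $a\ge0$,

$$\text{the $j$-th marginal of }\ (a+\rho)^{-1-\sigma}/B\ \text{ is }\ (a+z^{1/\gamma_j})^{-1-\gamma_j}. \tag{6}$$

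In particular, $q_0$ has marginals $z^{-\alpha_j}$.

**Lemma 1** Assume (2).

(i) If $g\ge0$ and $g_j\le f_j$ a.e. for all $j$, then some $F\in\mathcal F$ has a density that is at least $g$.

(ii) For every $F\in\mathcal F$ there is an $F'\in\mathcal D$ with $v_{F'}(p)\ge v_F(p)$ for all $p$.

**Proof** (i) Put $m=\int g$. If $m=1$, take $g$. Otherwise take $g+(1-m)^{1-d}\prod_j(f_j-g_j)(x_j)$.

(ii) The singular part of $F$ is carried by a null set, which can be added to any region at no cost. So applying (i) to the absolutely continuous part of $F$ does not decrease $v_F$, and we may assume that $F$ has a density $f^0$.

Let $\mathcal C$ be the set of densities $f$ with marginals $f_j$ and

$$\int(f-c)_+\le\int(f^0-c)_+\qquad\text{for all }c>0 .$$

By (4), every member of $\mathcal C$ has minimal volumes at least $v_F(p)$. The set $\mathcal C$ is convex, closed in $L^1$, tight and uniformly integrable, hence weakly compact. The convex, $L^1$-continuous functional $J(f)=\int(\sqrt{1+f^2}-1)$ therefore has a minimizer $f\in\mathcal C$. We show that $f$ has a decreasing version.

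Fix $a>0$. For $0<x<a$ and $y\in(0,\infty)^{d-1}$, write $x'=2a-x$ and $e(x,y)=f(x,y)-f(x',y)$. Since $f_1$ is decreasing, $\int e(x,y)\,dy\ge0$ for almost all $x$. Hence, with $0/0=0$,

$$\theta(x)=\int e_-(x,y)\,dy\Big/\int e_+(x,y)\,dy\in[0,1].$$

Put $\tau=(\theta e_+-e_-)/2$. Replace $f(x,y)$ by $f(x,y)-\tau(x,y)$, and $f(x',y)$ by $f(x',y)+\tau(x,y)$.

The first marginal is unchanged because $\int\tau(x,y)\,dy=0$. The other marginals are unchanged because each pair of values keeps its sum. The two new values lie between the two old ones, so the new density is in $\mathcal C$. Where $e<0$, two different values are replaced by their average, and this strictly lowers $J$ if it happens on a set of positive measure. Hence $e\ge0$ a.e.

By Fubini's theorem, for almost every $h>0$ we have $f(x,y)\ge f(x+h,y)$ a.e. By continuity of translations in $L^1$, this holds for every $h>0$. The same is true in the other coordinates. The averages of $f$ over the cubes $x+[0,\varepsilon]^d$ are therefore decreasing in $x$, and as $\varepsilon\downarrow0$ they increase to a decreasing version of $f$. □

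We turn to Theorem 1. Let $\mathcal M$ be the set of measures on $\mathbb E$ with $\mu\{x_j>z\}=\gamma_jz^{-1/\gamma_j}$ for all $j$ and $z>0$. For $\mu\in\mathcal M$,

$$\mu\{\rho>s\}\le\sum_j\mu\{x_j^{1/\gamma_j}>s/d\}=d\sigma/s .$$

By Prokhorov's theorem and a diagonal argument, every sequence in $\mathcal M$ has a subsequence that converges to a limit in $\mathcal M$. By (3), the same is true of every sequence $\mu_{p_n}$ with $p_n\to0$.

For $a>0$ put $a^\gamma=(a^{\gamma_1},\dots,a^{\gamma_d})$ and $\mu^a(A)=a\mu(a^\gamma A)$. This rescaling maps $\mathcal M$ into itself. Our main tool is the function

$$K_\mu(s)=\int\Big(\sum_j\big(x_j^{1/\gamma_j}\wedge s\big)-\rho(x)\wedge s\Big)d\mu(x),\qquad s>0 .$$

**Lemma 2** For $\mu\in\mathcal M$ we have $0\le K_\mu\le d^2\sigma$ and $K_{\mu^a}(s)=K_\mu(as)$. For fixed $s$, the map $\mu\mapsto K_\mu(s)$ is continuous. For $s<s'$,

$$K_\mu(s)-K_\mu(s')=\int_s^{s'}\Big(\mu\{\rho>w\}-\frac\sigma w\Big)dw. \tag{7}$$

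In particular, $K_\mu$ is constant if and only if $\mu\{\rho>w\}=\sigma/w$ for all $w>0$.

**Proof** The integrand is continuous, lies between $0$ and $ds$, and vanishes on $\Delta_s$. This gives the bounds and the continuity. The scaling relation is a change of variables. For (7), use $z\wedge s'-z\wedge s=\int_s^{s'}1\{z>w\}\,dw$ and $\sum_j\mu\{x_j^{1/\gamma_j}>w\}=\sigma/w$. The last statement follows because $\mu\{\rho>w\}$ is monotone in $w$. □

For $c>0$, call a sequence of measures $\mu_n$ on $\mathbb E$ *$c$-spread* if

$$\liminf_{n\to\infty}\ \inf\{\mu_n(D^c):|D|\le cs^\sigma\}\ \ge\ \sigma/s\qquad\text{for all }s>0 .$$

A single measure is $c$-spread if the constant sequence is. Clearly $\mu^a$ is $c$-spread whenever $\mu$ is.

**Lemma 3** (i) If $\liminf_{p\downarrow0}r_F(p)\ge c$ and $p_n\to0$, then $(\mu_{p_n})$ is $c$-spread.

(ii) The limit of a convergent $c$-spread sequence is $c$-spread.

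**Proof** Fix $s'>s$.

(i) By (3), $cs^\sigma b(p_n)<v_F(p_n/s')$ for large $n$. Then every $D$ with $|D|\le cs^\sigma$ satisfies $P(u(p_n)D^c)>p_n/s'$, that is, $\mu_{p_n}(D^c)>\sigma/s'$.

(ii) Let $\mu_n\to\mu$ and $|D|\le cs^\sigma$. Choose a relatively open set $G\subset[0,\infty)^d$ that contains $D$ and the origin and has $|G|\le c(s')^\sigma$. Then $G^c$ is closed and bounded away from the origin, so

$$\mu(D^c)\ge\mu(G^c)\ge\limsup\mu_n(G^c)\ge\sigma/s' .$$

In both parts, let $s'\downarrow s$. □

**Lemma 4** Let $(\mu_n)$ be $B$-spread, with $\mu_n\{\rho>s\}\to\sigma/s$ for all $s>0$. Then for all $s>0$,

$$\sup_{A\subset\{\rho>s\}}|\mu_n(A)-\nu_0(A)|\to0 .$$

**Proof** Fix $s,\eta>0$ and take sets $A_n$ in the shell $H=\{s<\rho\le(1+\eta)s\}$. Pass to any subsequence along which $|A_n|$ converges, say to $a$. Define $s_1$ by $Bs_1^\sigma=Bs^\sigma+a$. Then $|\Delta_s\cup A_n|\to Bs_1^\sigma$, so

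$$\liminf\mu_n((\Delta_s\cup A_n)^c)\ge\sigma/s_1 .$$

Subtracting this from $\mu_n(\Delta_s^c)\to\sigma/s$ gives

$$\limsup\mu_n(A_n)\le\frac\sigma s-\frac\sigma{s_1}=\nu_0\{s<\rho\le s_1\}\le\frac{s^{-1-\sigma}a}{B}\le(1+\eta)^{1+\sigma}\liminf\nu_0(A_n).$$

Hence $\mu_n(A)\le(1+\eta)^{1+\sigma}\nu_0(A)+o(1)$, uniformly in $A\subset H$.

Apply this to $N$ consecutive shells. The set beyond them has limiting mass $\sigma/(s(1+\eta)^N)$. Letting $N\to\infty$ and then $\eta\downarrow0$, we obtain

$$\sup_{A\subset\{\rho>s\}}\big(\mu_n(A)-\nu_0(A)\big)\to0 .$$

The bound in the other direction follows by taking complements in $\{\rho>s\}$, because the total masses converge. □

The next proof follows a pattern familiar from monotonicity formulae in geometric analysis. A monotone quantity is shown to have the same limit at both ends of the scale.

**Proposition 1** If $\mu\in\mathcal M$ is $c$-spread, then $c\le B$. If it is $B$-spread, then $\mu=\nu_0$.

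**Proof** Taking $D=\Delta_w$ in the definition gives

$$\mu\{\rho>w\}\ge(c/B)^{1/\sigma}\,\sigma/w,\qquad w>0 .$$

If $c>B$, then (7) makes $K_\mu$ unbounded, contradicting Lemma 2.

Let $c=B$. By (7), $K_\mu$ is decreasing, and it is bounded. So it has finite limits $K_\mu(0+)$ and $K_\mu(\infty)$. Choose $a_n\to\infty$ such that $\mu^{a_n}$ converges to some $\mu_+\in\mathcal M$. By Lemma 3, $\mu_+$ is $B$-spread. By Lemma 2,

$$K_{\mu_+}(s)=\lim K_\mu(a_ns)=K_\mu(\infty)\qquad\text{for all }s>0 .$$

Thus $\mu_+\{\rho>s\}=\sigma/s$ for all $s$. Lemma 4, applied to a constant sequence, gives $\mu_+=\nu_0$. Consequently $K_\mu(\infty)=K_{\nu_0}(1)$.

The same argument with $a_n\to0$ gives $K_\mu(0+)=K_{\nu_0}(1)$. Therefore $K_\mu$ is constant, and Lemmas 2 and 4 yield $\mu=\nu_0$. □

**Lemma 5** Suppose that $\sup_{A\subset\{\rho>s\}}(\nu_0(A)-\mu_p(A))\to0$ for every $s>0$. Then $\liminf r_F(p)\ge B$. The assumption holds if $\mu_p$ has a density $h_p$ that converges to $q_0$ a.e.

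**Proof** Let $0<w<1$. Choose $s>0$ so small that $s_1=(s^\sigma+w^\sigma)^{1/\sigma}<1$. Since $q_0$ is a decreasing function of $\rho$, a subset of $\{\rho>s\}$ with volume at most $Bw^\sigma$ has $\nu_0$-measure at most $\nu_0\{s<\rho\le s_1\}$. Hence, uniformly over all $D$ with $|D|\le Bw^\sigma$,

$$\mu_p(D^c)\ge\nu_0(D^c\cap\{\rho>s\})-o(1)\ge\sigma/s_1-o(1).$$

The right-hand side exceeds $\sigma$ for small $p$, so that $r_F(p)\ge Bw^\sigma$. Now let $w\uparrow1$. The last statement follows from dominated convergence, applied to $(q_0-h_p)_+$ on $\{\rho>s\}$. □

**Proof of Theorem 1** (i) Suppose that $\liminf r_F(p)\ge c>0$. By Lemma 3, any limit point of $\mu_p$ is $c$-spread. Proposition 1 gives $c\le B$.

If $\mu_p\to\mu$, then $\mu^a=\mu$ for all $a>0$, which is the usual homogeneity of an exponent measure. So $K_\mu$ is constant, $\mu\{\rho>s\}=\sigma/s$, and

$$\mu_p\{\rho>s\}\to\sigma/s,\qquad s>0. \tag{8}$$

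For $s>1$ and small $p$ it follows that $r_F(p)\le|\Delta_s|=Bs^\sigma$. Let $s\downarrow1$.

(ii) Assume (a). By Lemma 3 and Proposition 1, every limit point of $\mu_p$ equals $\nu_0$. This proves (d), and then part (i) gives (b). Statement (c) follows from (8) and Lemmas 3 and 4. Conversely, (b) trivially implies (a), and (c) implies (a) by Lemma 5 and part (i).

Now assume (d) and that $F$ has a density which is decreasing outside a cube. Fix $x\in(0,\infty)^d$ and $0<\varepsilon<\min_jx_j$. For small $p$, the density $h_p$ of $\mu_p$ satisfies

$$\varepsilon^{-d}\mu_p(x+[0,\varepsilon]^d)\le h_p(x)\le\varepsilon^{-d}\mu_p(x-[0,\varepsilon]^d).$$

Letting $p\downarrow0$ and then $\varepsilon\downarrow0$ gives $h_p(x)\to q_0(x)$. Lemma 5 and part (i) yield (a).

(iii) Let $F$ have marginals $F_j$ and the copula of the probability density $(1+\rho)^{-1-\sigma}/B$. Put $a=p/\sigma$. By (6), the density of $\mu_p$ is

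$$h_p(x)=\frac{(a+\rho(y))^{-1-\sigma}}{B}\ \prod_j\frac{m_{j,p}(x_j)}{(a+y_j^{1/\gamma_j})^{-1-\gamma_j}},$$

where $y_j$ is defined by

$$\int_{y_j}^\infty(a+z^{1/\gamma_j})^{-1-\gamma_j}dz=\int_{x_j}^\infty m_{j,p}(z)\,dz .$$

By (3), $y_j\to x_j$ as $p\downarrow0$. By (5), it follows that $h_p(x)\to q_0(x)$. Lemma 5 gives $\liminf r_F(p)\ge B$. The distribution $F'\in\mathcal D$ of Lemma 1(ii) satisfies the same inequality, and hence (a)–(d). □

**Proof of the Corollary** The volume of $\widehat Q_n^c$ equals $\prod_j\widehat u_j$ times the constant $B$ evaluated at the $\widehat\gamma_j$. This proves the statement on the volume.

The functions $x\mapsto\sum_j(x_ju_j(p)/\widehat u_j)^{1/\widehat\gamma_j}$ are increasing and converge in probability to $\rho$, uniformly on bounded sets. So for $0<\varepsilon<1$, with probability tending to one,

$$u(p)\Delta_{1-\varepsilon}\subset\widehat Q_n^c\subset u(p)\Delta_{1+\varepsilon}.$$

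Now (8) gives $P\widehat Q_n/p\to1$. The last assertion follows from $|Q_n^c|\ge v_F(PQ_n)$, statement (b) and (3). □

It remains to prove Theorem 2. From now on (2) is in force.

**Proposition 2** For $p\in(0,1)$ put $V_0=\sup_{F\in\mathcal D}v_F(p)$. There is a set $D$ with $|D|\le V_0$ and $PD\ge1-p$ for all $F\in\mathcal D$.

**Proof** The set $\Phi=\{\varphi:0\le\varphi\le1,\ \int\varphi\le V_0\}$ is convex and weak\* compact in $L^\infty$. The densities $f$ of members of $\mathcal D$ form a convex subset of $L^1$, and $\int\varphi f$ is bilinear and separately continuous. The minimax theorem of Sion (1958) gives

$$\max_{\varphi\in\Phi}\ \inf_f\int\varphi f=\inf_f\ \max_{\varphi\in\Phi}\int\varphi f\ge1-p .$$

Take a maximizer $\varphi$ and set

$$D=\Big\{x:\ x_1<\int_0^\infty\varphi(z,x_2,\dots,x_d)\,dz\Big\}.$$

Then $|D|=\int\varphi\le V_0$. On each line parallel to the first axis, $1_D$ has the same integral as $\varphi$, with its mass placed as far to the left as possible. Since $f$ is decreasing along that line, $\int_Df\ge\int\varphi f\ge1-p$. □

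Together with Lemma 1(ii), this proves Theorem 2(i).

For the limit, call $g$ *$c$-admissible* if $0\le g\le c$ and $g_j(z)\le z^{-\alpha_j}$ a.e. for all $j$. Let $M(c)$ be the supremum of $\int g$ over such $g$, so that $M(1)=M$. The map $g\mapsto s^{1+\sigma}g(s^\gamma\,\cdot)$ preserves the marginal constraints and multiplies the integral by $s$. Hence $M(c)=c^{1/(1+\sigma)}M$, and elementary calculus gives

$$R=\max_{c>0}\frac{M(c)-\sigma}{c}. \tag{9}$$

**Proposition 3** We have $V(p)/b(p)\to R$, and some $F\in\mathcal D$ has $\limsup r_F(p)=R$. Moreover $B<R\le1$.

**Proof** *Upper bound.* Let $p_n\to0$ and $F^{(n)}\in\mathcal D$ be such that $r_{F^{(n)}}(p_n)>a>0$. We show that $a\le R$.

Let $\mu_n$ be the corresponding rescaled measure and $h_n$ its density. Choose $D_n$ and $c_n$ as in (4), and put $g^{(n)}=h_n\wedge c_n$. Since $|D_n|=a$, we have $\mu_n(D_n^c)>\sigma$. Therefore, for every $L>0$,

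$$c_na+\sigma<\int g^{(n)}\le c_nL^d+\sum_j\mu_n\{x_j>L\}.$$

By (3), the last sum tends to $\sum_j\gamma_jL^{-1/\gamma_j}$. Taking $L^d=a/2$ shows that $c_n$ is bounded. Taking $L$ large shows that $c_n$ is eventually bounded away from zero. So we may assume that $c_n\to c\in(0,\infty)$.

Let $\eta>0$. The integral of $g^{(n)}$ outside $[\varepsilon,L]^d$ is at most

$$\sum_j\mu_n\{x_j>L\}+c_nd\varepsilon L^{d-1}.$$

This is eventually less than $\eta$ if we first choose $L$ large and then $\varepsilon$ small. By (5), the restriction of $g^{(n)}/(1+\eta)$ to $[\varepsilon,L]^d$ is $c$-admissible for large $n$. Hence $ca+\sigma\le(1+\eta)M(c)+\eta$. Letting $\eta\downarrow0$ and using (9) gives $a\le R$. By Theorem 2(i), $\limsup V(p)/b(p)\le R$.

*Lower bound.* Let $0<a<R$. By (9), there are $c>0$ and a $c$-admissible $g$ with $\int g>ca+\sigma$. After truncating $g$ and multiplying it by a constant close to one, we may assume that it vanishes outside some cube $[\varepsilon,L]^d$ and that $g_j(z)\le(1-\eta)z^{-\alpha_j}$ for some $\eta>0$. By (5), for all small $p$ the function

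$$G_p(x)=\frac{p}{\sigma b(p)}\,g\big(x/u(p)\big)$$

has marginals at most $f_j$. By Lemma 1(i), some $F\in\mathcal F$ has a density that is at least $G_p$. For any such $F$ and any $D$ with $|D|\le a$,

$$\mu_p(D^c)\ge\int g-ca>\sigma .$$

Thus $r_F(p)\ge a$, and Theorem 2(i) gives $\liminf V(p)/b(p)\ge R$.

*A single distribution.* Carry out this construction for a sequence $a_n\uparrow R$, obtaining cubes $[\varepsilon_n,L_n]^d$. Choose $p_n\downarrow0$ so rapidly that the $n$-th construction is valid at $p_n$ and that, for each $j$, the intervals $[\varepsilon_nu_j(p_n),L_nu_j(p_n)]$ are pairwise disjoint. The sum of the resulting functions $G_{p_n}$ then has marginals at most $f_j$. Both parts of Lemma 1 together give an $F\in\mathcal D$ with $r_F(p_n)\ge a_n$ for all $n$. By the upper bound, $\limsup r_F(p)=R$.

*The inequalities.* A 1-admissible function has integral at most $1$ on the unit cube, and at most $\sum_j\int_1^\infty z^{-\alpha_j}dz=\sigma$ outside it. So $M\le1+\sigma$ and $R\le1$.

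Next take $c=1/B$. By (6), the function $g=q_0\wedge c$ is $c$-admissible, and $\int g=cB+\sigma$. The gap $z^{-\alpha_j}-g_j(z)$ is the $j$-th marginal of $(q_0-c)_+$, which is decreasing and is positive for $z<1$. Since $d\ge2$, there is a closed cube $C\subset(0,1)^d\cap\{\rho>1\}$ of positive volume, and $\max_Cq_0<c$. Hence $g+\varepsilon1_C$ is $c$-admissible for small $\varepsilon>0$. Now (9) gives $R>B$. □

**Proposition 4** If $W\le1$, then $R=1$. If $W>1$, then $R<1$.

**Proof** Put $w_j=\gamma_j/(1+2\gamma_j)=1/(1+\alpha_j)$. Then $W=\sum_jw_j$ and $1-w_j=\alpha_jw_j$.

*Suppose that $W\le1$.* For $i\ne j$ define

$$\kappa_{ji}=\frac{\alpha_jw_i}{W-w_j}.$$

We have $W-w_j\le\alpha_jw_j$, and hence $1/\kappa_{ji}\le w_j/w_i$. Therefore

$$\sum_{i:\,i\ne j}\kappa_{ji}=\alpha_j,\qquad\sum_{j:\,j\ne i}\frac1{\kappa_{ji}}\le\frac{W-w_i}{w_i}\le\alpha_i. \tag{10}$$

Let $T$ be the union of the cube $(0,1]^d$ and the $d$ disjoint arms

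$$T_j=\{x:\ x_j>1,\ \ x_i\le x_j^{-\kappa_{ji}}\text{ for all }i\ne j\}.$$

For $z>1$, the section of $T$ at $x_i=z$ meets only $T_i$, and by (10) it has volume $z^{-\alpha_i}$. In particular, $|T|=1+\sigma$.

For $z<1$, the section at $x_i=z$ meets the cube and the arms $T_j$ with $j\ne i$. Within $T_j$ it requires $1<x_j\le z^{-1/\kappa_{ji}}$, and the remaining coordinates are at most $1$. By (10), its volume is therefore at most

$$1+\sum_{j\ne i}\big(z^{-1/\kappa_{ji}}-1\big)\le\prod_{j\ne i}z^{-1/\kappa_{ji}}\le z^{-\alpha_i}.$$

So $1_T$ is 1-admissible. This gives $M=1+\sigma$ and $R=1$.

*Suppose that $W>1$.* For $\delta\in(0,1)^d$ consider the notched box

$$N_\delta=\{x\in(0,1]^d:\ x_j>1-\delta_j\text{ for at most one }j\}.$$

Its volume is

$$|N_\delta|=\prod_j(1-\delta_j)\,\Big(1+\sum_j\frac{\delta_j}{1-\delta_j}\Big).$$

The set $N_\delta$ consists of the box $I=\prod_j(0,1-\delta_j]$ and the lower halves of the disjoint slabs

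$$S_j=\{1-\delta_j<x_j\le1+\delta_j,\ \ x_i\le1-\delta_i\text{ for all }i\ne j\}.$$

Under a decreasing density, the lower half of a slab carries at least half of its probability. Moreover,

$$1_I+\tfrac12\sum_j1_{S_j}\ \ge\ 1-\tfrac12\sum_j\big(1\{x_j>1-\delta_j\}+1\{x_j>1+\delta_j\}\big).$$

Hence for every $z\in(0,\infty)^d$ and every $F\in\mathcal D$,

$$1-P(zN_\delta)\le\tfrac12\sum_j\big(1-F_j((1-\delta_j)z_j)+1-F_j((1+\delta_j)z_j)\big).$$

Take $z=s^\gamma u(p)$. By (3), the right-hand side is asymptotic to $p\,c_\delta/(\sigma s)$, where

$$c_\delta=\tfrac12\sum_j\gamma_j\big((1-\delta_j)^{-1/\gamma_j}+(1+\delta_j)^{-1/\gamma_j}\big).$$

So if $s>c_\delta/\sigma$, then $V(p)\le s^\sigma|N_\delta|\,b(p)$ for small $p$. By Proposition 3,

$$R\le|N_\delta|\,(c_\delta/\sigma)^\sigma. \tag{11}$$

Finally let $\delta_j=\varepsilon w_j$ with $\varepsilon\downarrow0$. Then

$$|N_\delta|=1-\sum_{i<j}\delta_i\delta_j+O(\varepsilon^3),\qquad c_\delta=\sigma+\tfrac12\sum_j\alpha_j\delta_j^2+O(\varepsilon^4).$$

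The right-hand side of (11) therefore equals

$$1-\tfrac12\Big[\Big(\sum_j\delta_j\Big)^2-\sum_j(1+\alpha_j)\delta_j^2\Big]+O(\varepsilon^3)=1-\tfrac12W(W-1)\varepsilon^2+O(\varepsilon^3).$$

This is less than $1$ for small $\varepsilon$. □

**Proof of Theorem 2** Part (i) was obtained from Lemma 1 and Proposition 2. Parts (ii) and (iii) are Propositions 3 and 4. □

## References

Barbe, P., Fougères, A.-L. and Genest, C. (2006). On the tail behavior of sums of dependent risks. *ASTIN Bull.*, **36**, 361–373.

Beranger, B., Padoan, S.A. and Sisson, S.A. (2021). Estimation and uncertainty quantification for extreme quantile regions. *Extremes*, **24**, 349–375.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation.* Cambridge University Press.

Cai, J.-J., Einmahl, J.H.J. and de Haan, L. (2011). Estimation of extreme risk regions under multivariate regular variation. *Ann. Statist.*, **39**, 1803–1826.

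Chakraborty, P., Guo, F.R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Coles, S.G. and Tawn, J.A. (1991). Modelling extreme multivariate events. *J. Roy. Statist. Soc. Ser. B*, **53**, 377–392.

Einmahl, J.H.J. and de Haan, L. (2009). Estimating extreme bivariate quantile regions. CentER Discussion Paper 2009-29, Tilburg University.

Einmahl, J.H.J., de Haan, L. and Krajina, A. (2013). Estimating extreme bivariate quantile regions. *Extremes*, **16**, 121–145.

Einmahl, J.H.J. and Mason, D.M. (1992). Generalized quantile processes. *Ann. Statist.*, **20**, 1062–1078.

Gershkov, A., Goeree, J.K., Kushnir, A., Moldovanu, B. and Shi, X. (2013). On the equivalence of Bayesian and dominant strategy implementation. *Econometrica*, **81**, 197–220.

Gutmann, S., Kemperman, J.H.B., Reeds, J.A. and Shepp, L.A. (1991). Existence of probability measures with given marginals. *Ann. Probab.*, **19**, 1781–1797.

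Kellerer, H.G. (1961). Funktionen auf Produkträumen mit vorgegebenen Marginal-Funktionen. *Math. Ann.*, **144**, 323–344.

Lam, H., Liu, Z. and Zhang, X. (2021). Orthounimodal distributionally robust optimization: representation, computation and multivariate extreme event applications. arXiv:2111.07894.

Lorentz, G.G. (1949). A problem of plane measure. *Amer. J. Math.*, **71**, 417–426.

Lutwak, E., Yang, D. and Zhang, G. (2004). Moment-entropy inequalities. *Ann. Probab.*, **32**, 757–774.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, **8**, 171–176.
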